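# A One-Swap Proof of the Generalization Bound for Subspace Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The meta-learning algorithm MUSML of Jiang, Kwok and Zhang adapts to a task by running gradient descent in $K$ subspaces and keeping the best fit. Its main guarantee bounds the expected generalization gap, and the published proof rests on a second-moment inequality of Bousquet and Elisseeff. We give a short, self-contained proof in which that inequality is replaced by one exchange of two samples. The proof also improves the factor $K$ to $\sqrt K$. The published derivation uses the smoothness constant once in place of the Lipschitz constant, and we show that the printed bound can fail as a result. We prove the corrected bound with no added assumption, and recover the printed bound whenever that substitution is valid. The excess risk bound follows in a few lines.

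## 1. Introduction

A few-shot learner fits its model and judges it on the same handful of samples. In meta-learning, earlier tasks are used to constrain this fit, for example through a shared initialization (Finn et al., 2017). MUSML (Jiang et al., 2022; JKZ below) learns $K$ subspaces of the parameter space. On a new task it trains one model in each subspace and returns the model with the smallest training loss.

The main theorem of JKZ (their Theorem 3.3) bounds how far this training loss can underestimate the population loss. Their population risk and excess risk bounds are both derived from it. The difficulty is that the selected subspace can change when one sample changes. The selected model therefore need not be stable, and it is not enough to bound the *mean* gap of each candidate. JKZ bound the *second moment* of each gap by citing Lemma 9 of Bousquet & Elisseeff (2002), whose proof expands the square and estimates products of losses at pairs of samples.

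In this paper, we avoid that expansion. We write the squared gap as $G\cdot G$ and treat one factor as a weight. Gradient descent is uniformly stable, so this weight barely moves when a sample is replaced. The usual one-sample swap for the mean then bounds the second moment as well.

The paper makes three contributions: (i) We prove the generalization bound from one recursion and one swap, using no outside result on stability or concentration. (ii) We obtain a smaller constant and the factor $\sqrt K$ in place of $K$, for any rule of selecting the subspace. (iii) We correct two constants in JKZ and show by example that both printed forms can fail.

**Notations.** We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. A sample is $\mathbf z=(\mathbf x,y)$, and $\ell(\mathbf z;\mathbf w)$ abbreviates the loss $\ell(f(\mathbf x;\mathbf w),y)$ of the model with parameter $\mathbf w\in\mathbb R^d$. Our $N$ and $T$ are the $N_{tr}$ and $T_{in}$ of JKZ. All maps are assumed measurable.

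## 2. Related Work

**Second moments of stable learners.** We know of no proof of the MUSML bound other than that of JKZ. Its probabilistic step could, however, be replaced by later results. Feldman & Vondrák (2018) approximate the gap by a leave-one-out surrogate and bound the covariance of each pair of its terms. Bousquet et al. (2020) give a shorter covariance estimate for a similar surrogate. Nguyen-Cung & Nguyen (2026a;b) obtain the optimal order for all moments.

Table 1 compares the second-moment arguments. The later bounds have a better order in the stability parameter $\gamma$. The MUSML theorem does not need this improvement, and our argument uses neither a surrogate nor an estimate for pairs.

*Table 1.* Bounds on the mean squared gap of a $\gamma$-uniformly stable learner with loss in $[0,\nu]$.

| Argument | Surrogate for the gap | Estimate for pairs of samples | Bound |
|---|---|---|---|
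| Bousquet & Elisseeff (2002), used by JKZ | no | yes | $\nu^2/(2N)+3\nu\gamma$ |
| Feldman & Vondrák (2018) | yes | yes | $2\nu^2/N+16\gamma^2$ |
| Bousquet et al. (2020) | yes | yes | $\mathcal O(\nu^2/N+\gamma^2)$ |
| Proposition 3.1 | no | no | $\nu^2/(2N)+2\nu\gamma$ |

**Swapping against a weight.** The closest technique is that of Chatterjee (2007, Theorem 1.5(i)), who computes a variance by using a function as its own test function in an exchangeable-pair identity. Following Bassily et al. (2016), Steinke & Ullman (2017) and Feldman & Vondrák (2018) swap one sample against stable softmax weights. Proposition 3.1 is the same swap with Chatterjee's choice of weight. It also uses the sensitivity bound $2\gamma+\nu/N$ for the gap, which goes back to Bousquet & Elisseeff (2002). We claim only the combination, which we have not seen used for this inequality.

**Stability of gradient descent.** Our recursion is the standard one of Hardt et al. (2016), and is also used by JKZ. Nikolakakis et al. (2022) give a full-batch version for nonconvex losses.

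## 3. Methodology

A task $\tau$ is a distribution of samples, and its training set $\mathcal D=(\mathbf z_1,\dots,\mathbf z_N)$ consists of $N$ independent draws. The population and training losses are

$$
\mathcal L_\tau(\mathbf w)=\mathbb E_{\mathbf z\sim\tau}\,\ell(\mathbf z;\mathbf w),
\qquad
\mathcal L(\mathcal D;\mathbf w)=\frac1N\sum_{i=1}^N\ell(\mathbf z_i;\mathbf w).
$$

### 3.1. A Single Stable Learner

A learner $\mathcal D\mapsto\mathbf w(\mathcal D)$ is *symmetric* if it ignores the order of the samples. It is *$\gamma$-uniformly stable* if $|\ell(\mathbf z;\mathbf w(\mathcal D))-\ell(\mathbf z;\mathbf w(\mathcal D'))|\le\gamma$ for all $\mathbf z$ and all $\mathcal D,\mathcal D'$ that differ in one sample.

**Proposition 3.1.** *Let $0\le\ell\le\nu$, and let $\mathbf w=\mathbf w(\mathcal D)$ be symmetric and $\gamma$-uniformly stable. Then the gap $G=\mathcal L_\tau(\mathbf w)-\mathcal L(\mathcal D;\mathbf w)$ satisfies*

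$$
\mathbb E_{\mathcal D}\,G^2\le\frac{\nu^2}{2N}+2\nu\gamma .
$$

The lemma of Bousquet and Elisseeff assumes only an averaged form of stability. Uniform stability allows the shorter proof, and for gradient descent it takes no more work to verify.

### 3.2. The MUSML Base Learner

At meta-testing, the bases $\mathcal S=\{\mathbf S_1,\dots,\mathbf S_K\}\subset\mathbb R^{d\times m}$, the initialization $\mathbf v^{(0)}\in\mathbb R^m$ and the stepsize $\alpha>0$ are fixed. A new task $\tau\sim p(\tau)$ and its training set $\mathcal D$ are drawn. For each $k$, the base learner starts at $\mathbf v^{(0)}$ and takes $T$ steps

$$
\mathbf v^{(t+1)}=\mathbf v^{(t)}-\alpha\,\mathbf S_k^\top\nabla_{\mathbf w}\mathcal L(\mathcal D;\mathbf S_k\mathbf v^{(t)}).
\tag{1}
$$

Call the result $\mathbf v_k$, and let $\mathbf w_k=\mathbf S_k\mathbf v_k$. The learner returns $\mathbf w_{\hat k}$, where $\hat k$ minimizes $\mathcal L(\mathcal D;\mathbf w_k)$. With expectations over $\tau$ and $\mathcal D$, its risks are

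$$
\mathcal R(\mathcal S)=\mathbb E\,\mathcal L_\tau(\mathbf w_{\hat k}),
\qquad
\hat{\mathcal R}(\mathcal S)=\mathbb E\,\mathcal L(\mathcal D;\mathbf w_{\hat k}).
$$

### 3.3. Analysis

We use Assumption 3.2 of JKZ, omitting its bound on $\|\mathbf v_k\|$. We make explicit that the loss is nonnegative, as their Lemma B.1 also requires.

**Assumption 3.2.** There are constants $\varrho,\beta,\rho,\nu>0$ such that: (i) for every $\mathbf z$, the function $\ell(\mathbf z;\cdot)$ is $\varrho$-Lipschitz and has a $\beta$-Lipschitz gradient; (ii) every column of every $\mathbf S_k$ has norm at most $\rho$; (iii) $0\le\ell\le\nu$.

Write $\delta=\beta\rho^2$ and $Q=(1+m\alpha\delta)^T$. Proofs are collected in Appendix A.

**Theorem 3.3.** *Under Assumption 3.2,*

$$
|\mathcal R(\mathcal S)-\hat{\mathcal R}(\mathcal S)|
\le\varepsilon\equiv\sqrt K\,\sqrt{\frac{\nu^2+8(\varrho^2/\beta)\,\nu\,(Q-1)}{2N}} .
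\tag{2}
$$

*The same holds for any other data-dependent choice of $\hat k$.*

For comparison, Theorem 3.3 of JKZ is printed as

$$
\mathcal R(\mathcal S)-\hat{\mathcal R}(\mathcal S)\le K\sqrt{\frac{\nu^2+12\varrho\,\nu\,Q}{2N}} .
\tag{3}
$$

Their Eq. (14) bounds a difference of losses by $\beta\|\mathbf w-\mathbf w'\|$, whereas the assumption gives $\varrho\|\mathbf w-\mathbf w'\|$. With that step repaired, their proof yields (3) with $\varrho^2/\beta$ in place of $\varrho$. Bound (2) is strictly smaller than this repaired bound for all parameter values.

Assumption 3.2 alone does not imply (3), as Section 4.1 shows. We do recover (3) verbatim when the loss is $\beta$-Lipschitz, as their Eq. (14) supposes, and in a wider range.

**Corollary 3.4.** *Under Assumption 3.2, inequality (3) holds if (a) every $\ell(\mathbf z;\cdot)$ is $\frac32K\beta$-Lipschitz, or if (b) $\nu\le\frac32K\varrho$.*

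We turn to the excess risk. As in JKZ, let $\mathbf w_\tau^\star$ minimize $\mathcal L_\tau$ and let $\mathbf v_k^\star$ minimize $\mathbf v\mapsto\mathcal L(\mathcal D;\mathbf S_k\mathbf v)$. Put $\mathcal R^\star=\mathbb E\,\mathcal L_\tau(\mathbf w_\tau^\star)$, and let $\mathbb S_k$ be the column space of $\mathbf S_k$.

**Theorem 3.5.** *Under Assumption 3.2,*

$$
\mathcal R(\mathcal S)-\mathcal R^\star
\le\varrho\rho\sqrt m\;\mathbb E\|\mathbf v_{\hat k}-\mathbf v_{\hat k}^\star\|
+\varrho\,\mathbb E\operatorname{dist}(\mathbf w_\tau^\star,\mathbb S_{\hat k})
+\varepsilon .
\tag{4}
$$

*Under either condition of Corollary 3.4, $\varepsilon$ may be replaced by the right side of (3).*

This is the corrected form of Theorem 3.7 of JKZ. Their first term lacks the factor $\varrho$, which is lost in the last step of their proof. The omission is harmless when $\varrho\le1$, but Section 4.2 shows that it matters in general. Their bound on $\hat{\mathcal R}(\mathcal S)$ itself is a separate optimization statement under further assumptions, and we do not treat it.

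## 4. Examples

The following examples explain why the constants in (2) and (4) differ from the printed ones. They are not used in any proof. Each has a single task, $K=T=1$ and $\mathbf v^{(0)}=\mathbf 0$.

### 4.1. The Printed Gap Bound

Rescaling $\mathbf w$ and the bases changes $\varrho$ but leaves $Q$, $\nu$ and both risks unchanged. The ratio $\varrho^2/\beta$ in (2) is also unchanged, while the term $12\varrho\nu Q$ in (3) can be made arbitrarily small. This leads to a counterexample.

Let $h(s)=(1-\sin s)/2$ for $|s|\le\pi/2$, with $h=1$ to the left of this interval and $h=0$ to the right. Both $h$ and $h'$ are $\frac12$-Lipschitz. Take

$$
N=8,\quad d=m=32,\quad \alpha=8\pi,\quad c=10^4,\quad \mathbf S_1=c\mathbf I,\quad \ell(\mathbf z;\mathbf w)=h(\mathbf x^\top\mathbf w/c),
$$

with $\mathbf x$ uniform on the standard basis of $\mathbb R^{32}$. Assumption 3.2 holds with $\nu=1$, $\varrho=1/(2c)$, $\beta=1/(2c^2)$ and $\rho=c$. Hence $Q=1+128\pi<404$.

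Since $h'(0)=-\frac12$, step (1) gives $\mathbf v_1=\frac\pi2\sum_i\mathbf x_i$. Thus $\|\mathbf v_1\|\le4\pi\le\rho$, so the additional hypothesis of JKZ also holds. The trained model has loss $0$ on every input it has seen. It has loss $\frac12$ on the other inputs, of which there are at least $24$. Therefore

$$
\mathcal R(\mathcal S)-\hat{\mathcal R}(\mathcal S)\ge\tfrac38,
$$

while the right side of (3) is $\frac14\sqrt{1+6Q/c}<0.28$.

### 4.2. The Printed Excess Risk Bound

Take $d=m=\rho=\alpha=1$, $\mathbf S_1=1$ and $\ell(\mathbf z;w)=1+\cos(\pi w)$. The initialization is stationary, so $v_1=0$, while $v_1^\star=w_\tau^\star=1$ are minimizers. The excess risk is $2$ for every $N$. Without the factor $\varrho$ in its first term, the right side of (4) would tend to $1$ as $N\to\infty$. This is so whether its last term is taken from (2) or from (3).

## 5. Conclusion

The gap of a uniformly stable learner changes little when one sample is replaced, so it can serve as its own weight in a swap argument. Together with the usual recursion for gradient descent, this proves the MUSML generalization bound in a corrected and sharper form. The excess risk bound is a direct consequence.

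## A. Proofs

Sections A.1 and A.2 together are the whole proof of the main theorem.

### A.1. Proof of Proposition 3.1

Subtracting $\nu/2$ from the loss changes neither $G$ nor $\gamma$, so assume $|\ell|\le\nu/2$. Draw a fresh sample $\mathbf z'\sim\tau$. Let $\mathcal D'$ be $\mathcal D$ with $\mathbf z_1$ replaced by $\mathbf z'$, and let $\mathbf w'$ and $G'$ be its model and gap.

Replacing $\mathbf w$ by $\mathbf w'$ moves each of the two terms of $G$ by at most $\gamma$. Replacing $\mathbf z_1$ by $\mathbf z'$ in the training average then moves it by at most $\nu/N$. Hence $|G-G'|\le2\gamma+\nu/N$. Also $|G'|\le\nu$. Now

$$
\begin{aligned}
\mathbb E\,G^2
&=\mathbb E\big[G\,\ell(\mathbf z';\mathbf w)-G\,\ell(\mathbf z_1;\mathbf w)\big]\\
&=\mathbb E\big[G\,\ell(\mathbf z';\mathbf w)-G'\,\ell(\mathbf z';\mathbf w')\big]\\
&=\mathbb E\big[(G-G')\,\ell(\mathbf z';\mathbf w)+G'\big(\ell(\mathbf z';\mathbf w)-\ell(\mathbf z';\mathbf w')\big)\big]\\
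&\le\Big(2\gamma+\frac\nu N\Big)\frac\nu2+\nu\gamma
=\frac{\nu^2}{2N}+2\nu\gamma .
\end{aligned}
$$

The first line holds because $\mathbf z'$ is independent of $\mathcal D$ and, by symmetry, $\mathbb E[G\,\ell(\mathbf z_i;\mathbf w)]$ is the same for every $i$. The second line exchanges $\mathbf z_1$ and $\mathbf z'$ in the last term, which preserves the joint law of the samples. ∎

### A.2. Proof of Theorem 3.3

Fix $k$. By (1), the iterates $\mathbf w^{(t)}=\mathbf S_k\mathbf v^{(t)}$ satisfy

$$
\mathbf w^{(t+1)}=\mathbf w^{(t)}-\alpha\mathbf S_k\mathbf S_k^\top\nabla_{\mathbf w}\mathcal L(\mathcal D;\mathbf w^{(t)}),
\qquad
\|\mathbf S_k\mathbf S_k^\top\|\le\|\mathbf S_k\|_{\mathrm F}^2\le m\rho^2 .
$$

Run this iteration on two training sets that differ in one sample, and let $\Delta_t$ be the distance between the iterates. The two gradients differ by at most $\beta\Delta_t$ from the change of point, plus $2\varrho/N$ from the change of sample. Thus

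$$
\Delta_{t+1}\le\Delta_t+\alpha m\rho^2\Big(\beta\Delta_t+\frac{2\varrho}N\Big).
$$

Equivalently, $\Delta_t+2\varrho/(\beta N)$ grows by a factor of at most $1+m\alpha\delta$ per step. Since $\Delta_0=0$, we get $\Delta_T\le2\varrho(Q-1)/(\beta N)$. The loss is $\varrho$-Lipschitz, so the symmetric learner $\mathbf w_k$ is uniformly stable with

$$
\gamma=\frac{2\varrho^2(Q-1)}{\beta N}.
$$

Let $G_k=\mathcal L_\tau(\mathbf w_k)-\mathcal L(\mathcal D;\mathbf w_k)$. However $\hat k$ is chosen, $G_{\hat k}^2\le\sum_kG_k^2$. Applying Proposition 3.1 to each $\tau$ and $k$ gives

$$
\big(\mathcal R(\mathcal S)-\hat{\mathcal R}(\mathcal S)\big)^2
=(\mathbb E\,G_{\hat k})^2
\le\sum_{k=1}^K\mathbb E\,G_k^2
\le K\Big(\frac{\nu^2}{2N}+2\nu\gamma\Big)=\varepsilon^2 .\qquad∎
$$

### A.3. Proof of Corollary 3.4

Let $\varrho_0=\sup_{\mathbf z,\mathbf w}\|\nabla_{\mathbf w}\ell(\mathbf z;\mathbf w)\|\le\varrho$. Theorem 3.3 holds with $\varrho_0$ in place of $\varrho$. Comparing the squares of the right sides of (2) and (3), it suffices to show $\varrho_0^2\le\frac32K\beta\varrho$.

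In case (a), multiply $\varrho_0\le\frac32K\beta$ by $\varrho_0\le\varrho$.

In case (b), let $\mathbf g=\nabla_{\mathbf w}\ell(\mathbf z;\mathbf w)$. By smoothness, moving from $\mathbf w$ to $\mathbf w+\mathbf g/\beta$ raises the loss by at least $\|\mathbf g\|^2/(2\beta)$, and moving to $\mathbf w-\mathbf g/\beta$ lowers it by at least the same amount. The loss lies in $[0,\nu]$, so $\|\mathbf g\|^2\le\beta\nu$. Hence $\varrho_0^2\le\beta\nu\le\frac32K\beta\varrho$. ∎

### A.4. Proof of Theorem 3.5

Let $\mathbf p$ be the orthogonal projection of $\mathbf w_\tau^\star$ onto $\mathbb S_{\hat k}$. The Lipschitz property, the bound $\|\mathbf S_{\hat k}\|\le\rho\sqrt m$ and the optimality of $\mathbf v_{\hat k}^\star$ give

$$
\begin{aligned}
\mathcal L(\mathcal D;\mathbf w_{\hat k})
&\le\mathcal L(\mathcal D;\mathbf S_{\hat k}\mathbf v_{\hat k}^\star)+\varrho\rho\sqrt m\,\|\mathbf v_{\hat k}-\mathbf v_{\hat k}^\star\|,\\
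\mathcal L(\mathcal D;\mathbf S_{\hat k}\mathbf v_{\hat k}^\star)
&\le\mathcal L(\mathcal D;\mathbf p)
\le\mathcal L(\mathcal D;\mathbf w_\tau^\star)+\varrho\operatorname{dist}(\mathbf w_\tau^\star,\mathbb S_{\hat k}).
\end{aligned}
$$

Since $\mathbf w_\tau^\star$ depends only on $\tau$, we have $\mathbb E\,\mathcal L(\mathcal D;\mathbf w_\tau^\star)=\mathcal R^\star$. Taking expectations therefore bounds $\hat{\mathcal R}(\mathcal S)-\mathcal R^\star$ by the first two terms of (4). Adding (2), or (3) when Corollary 3.4 applies, finishes the proof. ∎
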